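# When Can Sharp Instrumental Variable Bounds Be Estimated? A Classification for Functionals of the Joint Distribution of Potential Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Imbens and Angrist (1994), sharp bounds on a moment of the joint distribution of continuous potential outcomes can be estimated at rate $n^{-1/2}$ with no smoothness assumptions. This paper determines exactly when that is possible. It covers every set of permitted response types with finitely many treatments and instrument values, and every Lipschitz or bounded monotone cost function. Each model and cost determine a number $\Delta\ge0$, and the minimax error for the sharp bound converges to $\Delta/2$. If $\Delta=0$, a sample analogue estimator is uniformly $\sqrt n$-consistent. If $\Delta>0$, the minimax rate over densities of Sobolev smoothness $s$ is exactly $(n\log n)^{-s/(2s+1)}$. A rank condition characterizes the models in which $\Delta=0$ for all costs. When a binary treatment is monotone in a partial order on the instrument, a nonadditive cost has $\Delta=0$ if and only if the order is total. I also give confidence sets that are valid in finite samples in both cases and adapt to unknown smoothness.

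## 1 Introduction

An instrument changes which potential outcome is seen, but it never reveals two of them for the same unit. Parameters such as the share who benefit from treatment are therefore partially identified, and empirical work aims at their sharp bounds. For the binary model of Imbens and Angrist (1994), Ober-Reynolds (2023) shows that these bounds are values of optimal transport problems and that their sample analogues are $\sqrt n$-consistent. The outcome may be continuous, and its distribution need not be smooth. Many applications have several instruments, several treatments, or possible defiers. In which of them does this conclusion survive?

In this paper I answer that question for all models that restrict the response of a discrete treatment to a discrete instrument. The answer depends on one number, the *separation gap* $\Delta$. It measures how far the sharp bound can move when the distant decimal places of the outcome are made to depend on the unit's response type. The population distribution records such dependence, but a finite sample cannot detect it. Apart from constant bounds, there are exactly two cases for the minimax error.

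| | No smoothness | Sobolev smoothness $s$ |
|---|---|---|
| $\Delta=0$ | of order $n^{-1/2}$ | of order $n^{-1/2}$ |
| $\Delta>0$ | converges to $\Delta/2$ | of order $(n\log n)^{-s/(2s+1)}$ |

Whether all parameters of a model fall in the first row is decided by the ranks of a few zero–one matrices. With a binary treatment, the same rank condition decides the matter for each nonadditive cost separately.

This gives monotonicity a statistical role in addition to its role in identification. The bounds are $\sqrt n$-estimable under the monotonicity of Imbens and Angrist (1994) and the unordered monotonicity of Heckman and Pinto (2018). By contrast, the sharp bound on the share who benefit has no uniformly consistent estimator under the ordered monotonicity of Angrist and Imbens (1995). The same is true with two instruments that are each monotone (Mogstad, Torgovitsky and Walters, 2021).

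The paper adds to the literature on general response type models. Navjeevan, Pinto and Santos (2023) and Goff (2024) characterize point identification. Bai et al. (2026) develop tests for partially identified parameters, handling continuous outcomes by partitioning. Semenova, Khandamiryan and Korobka (2026) obtain efficient influence functions for the bounds in these models when outcomes are finite. Closest to this paper is Voronin (2026), who studies a larger class of infinite-dimensional programs. He notes that uniformly consistent estimators may not exist, and constructs pointwise consistent estimators and uniformly valid confidence bounds. To my knowledge, no earlier work characterizes the models and parameters that admit uniform estimation, or finds their minimax risk.

Several ingredients come from elsewhere. Kitagawa (2021) shows that sharp bounds without monotonicity involve envelopes of densities. Such functionals resemble total variation distance, so some difficulty is to be expected in that model. The rate $(n\log n)^{-s/(2s+1)}$ is that of estimating an $L_1$ norm. I use the approximation and moment matching methods developed for that problem by Lepski, Nemirovski and Spokoiny (1999), Cai and Low (2011), and Han, Jiao and Mukherjee (2020). The new step is to show that every bound with $\Delta>0$ contains such a problem and that none contains a harder one. The confidence sets follow the one-sided approach of Donoho (1988), with a statistic like that of Davies and Kovac (2004). Their analysis uses weak duality, as in Ji, Lei and Spector (2023).

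Section 2 describes the setting, and section 3 the transport problems. Section 4 characterizes the bounds and defines $\Delta$. Section 5 contains the main results, and section 6 applies them to three standard models. Section 7 gives extensions and section 8 concludes. Proofs are in the appendices.

## 2 Setting and parameter class

### 2.1 Setting

The instrument $Z$ and treatment $D$ take values in finite sets $\mathcal Z$ and $\mathcal D$. A *response type* is a map $t:\mathcal Z\to\mathcal D$, and a *model* is a nonempty set $\mathcal T$ of types. Each unit has a type $T\in\mathcal T$ and potential outcomes $(Y_d)_{d\in\mathcal D}\in[0,1]^{\mathcal D}$. Their joint law, the *latent distribution*, is otherwise unrestricted. The researcher sees $Z$, $D=T(Z)$ and $Y=Y_D$.

**Assumption 1 (Setting).** $Z$ is independent of $(T,(Y_d)_d)$. For each $z$, the data contain $n$ i.i.d. draws of $(D,Y)$ given $Z=z$, independently across $z$. The measures $P(Y\in\cdot,D=d\mid Z=z)$ have Lebesgue densities $p_{z,d}$.

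Write $p_d=(p_{z,d})_z$ and $p=(p_d)_d$. Let $\hat P=(\hat P_{z,d})$ be the corresponding empirical measures.

The *pattern* of type $t$ at treatment $d$ is the vector
$$b_{t,d}=(\mathbf 1\{t(z)=d\})_{z\in\mathcal Z}.$$
Let $\mathcal T_d=\{t:b_{t,d}\ne0\}$, and let $B_d$ be the matrix with columns $b_{t,d}$, $t\in\mathcal T_d$. Treatments with empty $\mathcal T_d$ play no part in the data. Pairs $(t,d)$ always range over $t\in\mathcal T_d$.

For each such pair, $P(Y_d\in\cdot,T=t)$ is dominated by an observed measure, so it has a density $m_{t,d}$. The possible families $m=(m_{t,d})$ form the set
$$\mathcal M=\Big\{m\ge0:\ \textstyle\int m_{t,d}=\pi_t\text{ for all }(t,d),\text{ for some probability vector }\pi\Big\}.$$
The observed densities satisfy $p_d(y)=B_dm_d(y)$, abbreviated $p=Bm$. Put $\mathcal P=\{Bm:m\in\mathcal M\}$ and $\mathcal M(p)=\{m\in\mathcal M:Bm=p\}$.

### 2.2 Parameter class

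The parameter is $\theta=E[c_T((Y_d)_d)]$ for known cost functions $c_t:[0,1]^{\mathcal D}\to\mathbb R$.

**Assumption 2 (Cost function).** Each $c_t$ is bounded and Borel. There is $L<\infty$ such that, for each type $t$ and each $d\in\mathcal D$, either $c_t(y)+Ly_d$ or $-c_t(y)+Ly_d$ is nondecreasing in $y_d$ throughout $[0,1]^{\mathcal D}$.

This covers Lipschitz costs, such as $y_1-y_0$, $(y_1-y_0)^2$ and $y_1y_0$. It also covers costs that are monotone in each coordinate, such as $\mathbf 1\{y_1-y_0\le\delta\}$ and the indicator that a given treatment is best. Setting $c_t=0$ for some types restricts attention to the others. Both assumptions are maintained throughout.

The identified set for $\theta$ is convex. Call its infimum $\theta^L(p)$ and its supremum $\theta^H(p)$. Replacing $c$ by $-c$ exchanges the two up to sign, so I state results for $\theta^L$.

**Notation.** For a function on $[0,1]$, $\|f\|_{BV}$ is its supremum norm plus its total variation. For a signed measure or density, $\|q\|_K=\sup_I|q(I)|$, where $I$ ranges over intervals. For finite families, $\|\cdot\|_{BV}$ and $\|\cdot\|_\infty$ are maxima over members, while $\|\cdot\|_K$, $\|\cdot\|_1$ and $\langle f,q\rangle=\sum\int f\,dq$ are sums. Writing $f-f(0)$ as a difference of nondecreasing functions and integrating over their level sets gives
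$$|\langle f,q\rangle|\le\|f\|_{BV}\|q\|_K.\tag{1}$$
The Dvoretzky–Kiefer–Wolfowitz inequality gives
$$E\|\hat P-p\|_K\le Cn^{-1/2}.\tag{2}$$
Constants $C$ may depend on the model, the cost and the smoothness class, but never on $n$ or $p$.

## 3 Optimal transport

For $m\in\mathcal M$, let $V(m)$ be the infimum of $\theta$ over latent distributions with marginals $m$. It is a $\pi$-weighted sum of multi-marginal transport values, one for each type. Outcomes that a type never reveals are left free. Thus
$$\theta^L(p)=\inf_{m\in\mathcal M(p)}V(m).$$
Define the dual feasible set
$$\Phi_R=\Big\{\varphi=(\varphi_{t,d}):\ \|\varphi\|_{BV}\le R,\ \sum_{d\in t(\mathcal Z)}\varphi_{t,d}(y_d)\le c_t(y)\text{ for all }t,y\Big\}.$$

**Lemma 3.1.** There is $R_0$ such that $V(m)=\sup_{\varphi\in\Phi_R}\langle\varphi,m\rangle$ for all $R\ge R_0$ and $m\in\mathcal M$.

The data generally do not determine $m$. At each outcome value, the observed density must be divided among types. Let $\mathcal K_d=\{B_dx:x\ge0\}$. The cheapest division of $v\in\mathcal K_d$ at prices $w\in\mathbb R^{\mathcal T_d}$ costs
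$$H_d(v,w)=\min\{w\cdot x:\ x\ge0,\ B_dx=v\}.$$
This function is sublinear in $v$, is nondecreasing and Lipschitz in $w$, and satisfies $H_d(b_{t,d},w)\le w_t$.

Within the linear span of $\mathcal K_d$, the hyperplanes spanned by columns of $B_d$ cut $\mathcal K_d$ into finitely many closed, full-dimensional cones. These are called *chambers*. The next lemma is a form of the basis decomposition of Walkup and Wets (1969).

**Lemma 3.2.** Fix $d$.

(i) For each chamber $\Gamma$ there is a Lipschitz map $\lambda_\Gamma:\mathbb R^{\mathcal T_d}\to\operatorname{span}\mathcal K_d$ such that $B_d^\top\lambda_\Gamma(w)\le w$ and $H_d(v,w)=\lambda_\Gamma(w)\cdot v$ for $v\in\Gamma$. On all of $\mathcal K_d$, $H_d(v,w)=\max_\Gamma\lambda_\Gamma(w)\cdot v$.

(ii) There are finitely many points $v_{d,j}\in\mathcal K_d$ and Lipschitz functions $g_{d,j}$ on $\mathcal K_d$ such that $H_d(v,w)=\sum_jH_d(v_{d,j},w)\,g_{d,j}(v)$ for all $v,w$.

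## 4 Identification

Put $J(p,\varphi)=\sum_d\int_0^1H_d(p_d(y),\varphi_d(y))\,dy$.

**Theorem 4.1 (Sharp bound).** For every sufficiently large $R$,
$$\theta^L(p)=\max_{\varphi\in\Phi_R}J(p,\varphi)\quad\text{for all }p\in\mathcal P.$$
In particular, $|\theta^L(p)-\theta^L(p')|\le C\|p-p'\|_1$ on $\mathcal P$.

One radius $R$ serves for all $p$, including those on the boundary of the model. Fix such an $R$ from now on.

A sample determines $p$ accurately in $\|\cdot\|_K$, but not in $\|\cdot\|_1$. The following operation isolates the difference. Cut $[0,1]$ into $k$ equal bins, and cut each bin into $|\mathcal T|$ equal pieces, one for each type. Spread the mass that $m_{t,d}$ gives to each bin uniformly over the piece of type $t$. Call the result $m^{(k)}\in\mathcal M$ a *separation* of $m$. In $m^{(k)}$ different types have disjoint supports, yet $\|m^{(k)}-m\|_K\to0$.

**Lemma 4.2.** As $k\to\infty$, uniformly over the assignment of pieces to types, $\theta^L(Bm^{(k)})$ converges to
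$$\theta^*(m)=\sup_{\varphi\in\Phi_R}\sum_{(t,d)}\int H_d(b_{t,d},\varphi_d(y))\,m_{t,d}(y)\,dy.\tag{3}$$
The map $\theta^*$ is Lipschitz in $\|\cdot\|_K$, and $\theta^L(Bm)\le\theta^*(m)\le V(m)$.

**Definition.** The *separation gap* of the model and cost is
$$\Delta=\sup_{m\in\mathcal M}\{\theta^*(m)-\theta^L(Bm)\}.$$

With a binary treatment, $\theta^*$ is often the bound that would apply if types were observed.

**Lemma 4.3.** Let $\mathcal D=\{0,1\}$. If $m$ gives no mass to never-takers, or no mass to always-takers, then $\theta^*(m)=V(m)$.

## 5 Estimators

For $\mathcal Q\subseteq\mathcal P$, the minimax risk is
$$\mathcal R_n(\mathcal Q)=\inf_{\hat\theta}\sup_{p\in\mathcal Q}E_p|\hat\theta-\theta^L(p)|.$$
For $s>0$, let $\mathcal P(s,\rho)$ consist of the $p\in\mathcal P$ with $\|p_{z,d}\|_\infty+\|p_{z,d}\|_{H^s}\le\rho$ for all $z,d$. Here $H^s$ is the $L_2$ Sobolev space of order $s$ on $[0,1]$.

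### 5.1 Asymptotic analysis

**Theorem 5.1 (Limiting risk).** For every $n$,
$$\Delta/2\ \le\ \mathcal R_n(\mathcal P)\ \le\ \Delta/2+Cn^{-1/4}.$$

When $\Delta=0$, much more is true. Define a dual problem in terms of observables by
$$\mathcal F_{R'}=\Big\{f=(f_{z,d}):\ \|f\|_{BV}\le R',\ \sum_zf_{z,t(z)}(y_{t(z)})\le c_t(y)\text{ for all }t,y\Big\}.$$
Taking expectations in the constraint shows that $\langle f,p\rangle\le\theta^L(p)$ for every such $f$.

**Theorem 5.2 (Zero gap).** $\Delta=0$ if and only if there is $R_1$ such that
$$\theta^L(p)=\sup_{f\in\mathcal F_{R_1}}\langle f,p\rangle\quad\text{for all }p\in\mathcal P.\tag{4}$$
In that case, the sample analogue $\hat\theta=\sup_{f\in\mathcal F_{R_1}}\langle f,\hat P\rangle$ satisfies
$$\sup_{p\in\mathcal P}E_p|\hat\theta-\theta^L(p)|\le Cn^{-1/2}.$$
At each $p$, $\sqrt n(\hat\theta-\theta^L(p))$ converges in distribution to $\sup_{f\in\Psi(p)}\mathbb G(f)$. Here $\Psi(p)$ is the set of maximizers in (4), and $\mathbb G$ is the Gaussian limit of $\sqrt n\langle\cdot,\hat P-p\rangle$. Unless $\theta^L$ is constant, $\mathcal R_n(\mathcal P(s,\rho))\asymp n^{-1/2}$ for every $s>0$ and all sufficiently large $\rho$.

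Thus, if any uniformly consistent estimator exists, a restricted dual estimator of the kind proposed by Ober-Reynolds (2023) attains the parametric rate. If none exists, no degree of Sobolev smoothness restores that rate.

**Theorem 5.3 (Positive gap).** If $\Delta>0$, then for every $s>0$ and all sufficiently large $\rho$,
$$\mathcal R_n(\mathcal P(s,\rho))\asymp(n\log n)^{-s/(2s+1)}.$$

For the upper bound, Lemma 3.2(ii) reduces the problem to estimating the integrals over intervals of finitely many functions $g_{d,j}(p_d(y))$. For the lower bound, I construct a smooth $p$ that stays on the boundary between two chambers over an interval of outcomes, and at which that boundary is a kink of the optimal dual objective.

### 5.2 Which models have zero gap

Say that a model satisfies the **rank condition** if, for each $d$, the distinct columns of $B_d$ are linearly independent. Call a function of $(y_1,y_0)$ *additive* if it equals $\alpha(y_1)+\beta(y_0)$ almost everywhere for some functions $\alpha,\beta$.

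**Theorem 5.4.**

(i) A model has $\Delta=0$ for every cost if and only if it satisfies the rank condition. If the condition fails, then $\Delta>0$ already for a parameter of the form $E[Y_d\mathbf 1\{b_{T,d}=b\}]$.

(ii) Let $\mathcal D=\{0,1\}$, and fix a cost such that $c_t$ is not additive for any nonconstant type $t$. Then $\Delta=0$ if and only if the rank condition holds.

Under unordered monotonicity, the patterns at each treatment are nested. Distinct nonzero nested patterns are independent, so Theorem 5.2 applies to every cost. This includes the close substitute model of Kline and Walters (2016).

**Corollary 5.5.** Let $\mathcal T$ consist of all maps $t:\mathcal Z\to\{0,1\}$ that are nondecreasing in a given partial order on $\mathcal Z$, and let the cost be as in Theorem 5.4(ii). A uniformly consistent estimator of $\theta^L$ exists if and only if the order is total, that is, if and only if the model imposes Imbens–Angrist monotonicity.

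*Remark.* Part (ii) needs the treatment to be binary. Let $\mathcal Z=\{0,1\}^2$, and allow the four types with $t(0,0)=0$, $t(1,1)=1$ and $t(0,1),t(1,0)\in\{1,2\}$. The rank condition fails at $d=1$. However, the data do not restrict how $Y_0$ is coupled with $(T,Y_1,Y_2)$. For a common cost $c(y_1,y_0)$, the bound is therefore an ordinary transport value between two observed distributions, and $\Delta=0$.

### 5.3 Inference

A positive gap does not prevent valid inference on the identified set. Let $\mathcal A_k$ be the class of unions of at most $k$ intervals, and set
$$S_n(p)=\max_{z,d}\ \sup_{k\ge1}\ \sup_{A\in\mathcal A_k}\sqrt{n/k}\,\Big|\hat P_{z,d}(A)-\int_Ap_{z,d}\Big|.$$
Let $S_n^U$ be the same statistic for a single treatment and $|\mathcal Z|$ independent uniform samples of size $n$. Its $1-\alpha$ quantile $q_{n,\alpha}$ depends on nothing unknown. Define
$$\hat L=\inf\{\theta^L(p'):p'\in\mathcal P,\ S_n(p')\le q_{n,\alpha}\},$$
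and let $\hat U$ be the supremum of $\theta^H$ over the same set. Let $\Pi_{M,r}$ denote $L_2$ projection onto functions that are polynomials of degree at most $r$ on each of $M$ equal bins.

**Theorem 5.6.** For every $n$ and $p\in\mathcal P$, the following hold on an event of probability at least $1-\alpha$.

(i) $[\theta^L(p),\theta^H(p)]\subseteq[\hat L,\hat U]$.

(ii) For all $M\ge1$ and $r\ge0$, $\ \theta^L(p)-\hat L\le C_{\alpha,r}\big(\|p-\Pi_{M,r}p\|_1+\sqrt{M/n}\big)$.

(iii) If $\Delta=0$, then $\theta^L(p)-\hat L\le C_\alpha n^{-1/2}$.

The procedure has no tuning parameter. The bound in (ii), minimized over $M$, tends to zero at every $p$. It is $O(n^{-s/(2s+1)})$ on $\mathcal P(s,\rho)$ for all $s$ at once, which is within a logarithmic factor of the rate in Theorem 5.3.

## 6 Application: three standard models

Below, $u_1,\dots,u_4$ are the uniform distributions on the four quarters of $[0,1]$, in increasing order. Each example has $\Delta>0$, so Theorem 5.3 gives its exact rate under smoothness.

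**No monotonicity.** Take binary $Z$ and $D$, allow all four types (Balke and Pearl, 1997; Kitagawa, 2021), and let $\theta=E[Y_1-Y_0]$. Suppose half the units are compliers and half are defiers. In both groups let $Y_1$ be uniform on $[1-\varepsilon,1]$ and $Y_0$ uniform on $[0,\varepsilon]$. Lemma 4.3 gives $\theta^*(m)=1-\varepsilon$.

The same observed distribution arises if half the units are always-takers with $Y_0=1$ and half are never-takers with $Y_1=0$. So $\theta^L(Bm)\le0$, and $\Delta\ge1$. The identified set never has width above one, so $\Delta=1$. The minimax error therefore converges to $1/2$. This is the error obtained by ignoring the instrument and reporting the midpoint of the worst-case bounds.

**Two monotone instruments.** Let $\mathcal Z=\{0,1\}^2$, let treatment be binary and nondecreasing in each instrument, and let $\theta=P(Y_1>Y_0)$. Give mass $1/4$ to each of the types $z_1$, $z_2$, $z_1\wedge z_2$ and $z_1\vee z_2$. Let $(Y_0,Y_1)$ have marginals $(u_1,u_2)$ for the first two types and $(u_3,u_4)$ for the last two. Everyone benefits, and $\theta^*(m)=1$ by Lemma 4.3.

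Because $z_1+z_2=(z_1\wedge z_2)+(z_1\vee z_2)$, exchanging the laws of $Y_1$ between the two pairs leaves $p$ unchanged. After the exchange only half benefit. Hence $\Delta\ge1/2$, and every estimator has worst-case error at least $1/4$ at every sample size. Yet the average effect for units moved by the instruments is identified by a Wald ratio.

**Variable treatment intensity.** Let $\mathcal Z=\{0,1\}$, $\mathcal D=\{0,1,2\}$ and $t(0)\le t(1)$, and let $\theta=P(Y_{T(1)}>Y_{T(0)})$. Give mass $1/3$ to each of the types $(0,1)$, $(1,2)$ and $(1,1)$. Let $Y_0\sim u_2$ and $Y_2\sim u_4$. Let $Y_1\sim u_3$ for the first two types and $Y_1\sim u_1$ for the third.

After separation, each observed value of $Y_1$ in the third quarter occurs under only one instrument value. It must therefore come from type $(0,1)$ or $(1,2)$, and the unit benefits. Thus $\theta^*(m)\ge2/3$. Before separation, exchanging $u_1$ and $u_3$ preserves $p$ and gives $\theta=1/3$. Hence $\Delta\ge1/3$.

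## 7 Extensions

**Random arm sizes.** Suppose $(Z,D,Y)$ is sampled i.i.d. with fixed probabilities $P(Z=z)\ge\varepsilon>0$. With probability exponentially close to one, each arm has at least $\varepsilon n/2$ observations. Conversely, $n$ observations per arm suffice to simulate the i.i.d. sample. The risk bounds of section 5.1 therefore continue to hold.

**Conditional parameters.** The parameter $E[c_T\mid T\in\mathcal S]$ is a parameter of section 2.2 divided by $P(T\in\mathcal S)$. Suppose this share is a known linear combination of the probabilities $P(D=d\mid Z=z)$, as the complier share is, and is bounded below by a sufficiently small positive constant. Then the same rates apply, because the share is $\sqrt n$-estimable and the lower bounds for $\Delta>0$ hold it fixed. The value of the limiting risk may change.

**Atoms.** The proof of Theorem 4.1 works with any finite dominating measure and gives the same $R$. Under the rank condition, (4) and the $n^{-1/2}$ upper bound therefore hold for arbitrary outcome distributions on $[0,1]$.

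## 8 Conclusion

In response type models with continuous outcomes, a sharp bound is either uniformly estimable at the parametric rate or not uniformly consistently estimable. In the second case the limiting risk is half the separation gap, and the rate under smoothness is the same for all models and costs. A rank condition, which can be checked before any data are collected, tells the researcher whether a model admits the second case.

## A Appendix: identification

**Proof of Lemma 3.1.** Taking expectations shows that $\langle\varphi,m\rangle\le V(m)$ for feasible $\varphi$. For the converse, consider one type at a time. A type with zero mass can be given constant feasible potentials.

Let $\tilde c_t$ be the infimum of $c_t$ over the coordinates outside $t(\mathcal Z)$. By Assumption 2 this infimum can be taken over rational values. Hence $\tilde c_t$ is Borel, and near-minimizers can be chosen measurably. The type's problem is therefore the transport problem with cost $\tilde c_t$.

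Kellerer's (1984) duality theorem applies to bounded Borel costs on finite products of Polish spaces. It says that the transport value equals the supremum of the sum of expectations of integrable functions $\varphi_d$, with values in $[-\infty,\infty)$, whose sum is everywhere at most the cost. Take such functions, and replace each in turn by
$$y_d\mapsto\inf_{y_{-d}}\Big\{c_t(y)-\sum_{d'\in t(\mathcal Z)\setminus\{d\}}\varphi_{d'}(y_{d'})\Big\}.$$
Each replacement preserves feasibility and does not decrease $\varphi_d$. The new function is finite, has oscillation at most $2\|c\|_\infty$, and inherits the monotonicity in Assumption 2. Its total variation is thus at most $2\|c\|_\infty+2L$.

After the last replacement, $\inf_y\{c_t(y)-\sum_d\varphi_d(y_d)\}=0$. So $|\sum_d\varphi_d(0)|\le(2|\mathcal D|+1)\|c\|_\infty$. Add constants that sum to zero so that $\varphi_d(0)=0$ for all but one $d$. The objective is unchanged, and all $BV$ norms are now bounded independently of $m$. ∎

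**Proof of Lemma 3.2.** (i) Fix $w$ and a point $v$ interior to $\Gamma$. The linear program has a bounded feasible set, so it has a basis of columns that is both primal and dual feasible. Let $\lambda\in\operatorname{span}\mathcal K_d$ be the corresponding dual solution. The cone generated by the basis contains $v$ and is a union of chambers, so it contains $\Gamma$. The basis is optimal throughout that cone. Hence $H_d(\cdot,w)$ is linear on $\Gamma$ with gradient $\lambda=:\lambda_\Gamma(w)$.

This gradient is a fixed linear function of the values of $H_d(\cdot,w)$ at finitely many points of $\Gamma$, so it is Lipschitz in $w$. Weak duality gives the maximum formula.

(ii) The functions on $\mathcal K_d$ that are linear on every chamber form a finite-dimensional space of Lipschitz functions. Choose points $v_{d,j}$ whose evaluation maps are a basis of its dual space, and let $g_{d,j}$ be the dual basis. Then expand $H_d(\cdot,w)$. ∎

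Let $\mathcal N(p)=\{m\ge0:Bm=p\}$, where masses need not agree across treatments. Choose $d_t\in t(\mathcal Z)$ for each $t$, and put $(Am)_{t,d}=\int m_{t,d}-\int m_{t,d_t}$. Since $\sum_t\int m_{t,t(z)}=\sum_d\int p_{z,d}=1$ on $\mathcal N(p)$, we have $\mathcal M(p)=\{m\in\mathcal N(p):Am=0\}$. The following error bound, in the spirit of Hoffman (1952), is uniform in $p$.

**Lemma A.1.** For all $p\in\mathcal P$ and $m\in\mathcal N(p)$, there is $m'\in\mathcal M(p)$ with $\|m'-m\|_1\le C|Am|_1$.

*Proof.* First consider any matrix $G$. I claim that for every $\alpha\ge0$ there is $\alpha'$ with
$$0\le\alpha'\le\alpha,\qquad G\alpha'=G\alpha,\qquad|\alpha'|_1\le C_G|G\alpha|_1.$$
Minimize $|\alpha'|_1$ subject to the first two conditions. No nonzero $x\ge0$ supported in the support of $\alpha'$ has $Gx=0$, since a small multiple of it could be subtracted. By compactness, $|x|_1\le C|Gx|_1$ for all $x\ge0$ so supported. There are finitely many supports, which proves the claim.

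The intersection of $\ker B_d$ with a closed orthant is a finitely generated cone. Let $a_1,a_2,\dots$ list the generators over all $d$ and all orthants, extended by zeros to vectors indexed by $(t,d)$. Take any $\bar m\in\mathcal M(p)$. Covering these cones by finitely many simplicial cones, we can write
$$\bar m(y)-m(y)=\sum_j\nu_j(y)a_j$$
with integrable $\nu_j\ge0$, so that in each coordinate all nonzero terms have the same sign.

Let $G$ have columns $Aa_j$, viewing $a_j$ as a constant function, and let $\alpha_j=\int\nu_j$. Then $G\alpha=-Am$. With $\alpha'$ as in the claim and $0/0=0$, set
$$m'=m+\sum_j(\alpha_j'/\alpha_j)\nu_ja_j.$$
Each coordinate of $m'$ lies between those of $m$ and $\bar m$, so $m'\ge0$. Also $Bm'=p$, $Am'=0$, and $\|m'-m\|_1\le C|\alpha'|_1\le C|Am|_1$. ∎

**Proof of Theorem 4.1.** For $\varphi\in\Phi_R$ and $m\in\mathcal M(p)$, we have $J(p,\varphi)\le\langle\varphi,m\rangle\le V(m)$. Thus $J(p,\varphi)\le\theta^L(p)$.

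Conversely, let $m\in\mathcal N(p)$ and take $m'$ from Lemma A.1. By Lemma 3.1,
$$\theta^L(p)\le V(m')\le\sup_{\varphi\in\Phi_{R_0}}\langle\varphi,m\rangle+CR_0|Am|_1.$$
The last term equals $\langle\zeta,m\rangle$ for uniformly bounded constants $\zeta_{t,d}$ with $\sum_d\zeta_{t,d}=0$. Adding $\zeta$ to $\varphi$ preserves feasibility. So for $R$ above a threshold that does not depend on $p$,
$$\theta^L(p)\le\inf_{m\in\mathcal N(p)}\sup_{\varphi\in\Phi_R}\langle\varphi,m\rangle.$$

The set $\mathcal N(p)$ is convex, closed and dominated by an integrable function, hence weakly compact in $L_1$. The set $\Phi_R$ is convex. By Sion's minimax theorem, the infimum and supremum may be exchanged. Choosing at each $y$ the first optimal basic solution shows that $\inf_{m\in\mathcal N(p)}\langle\varphi,m\rangle=J(p,\varphi)$.

The supremum is attained, by Helly's selection theorem and dominated convergence. The Lipschitz bound follows from Lemma 3.2(i). ∎

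**Proof of Lemma 4.2.** The functions $H_d(b_{t,d},\varphi_d(\cdot))$ have uniformly bounded $BV$ norm. By (1), the right side of (3) is therefore Lipschitz in $\|\cdot\|_K$. When types have disjoint supports, homogeneity of $H_d$ makes the sum in (3) equal to $J(Bm,\varphi)$. Hence $\theta^L(Bm^{(k)})=\theta^*(m^{(k)})\to\theta^*(m)$, uniformly over assignments. The two inequalities follow from sublinearity and from $H_d(b_{t,d},w)\le w_t$. ∎

In particular, $\theta^*$ does not change if $R$ is increased.

**Proof of Lemma 4.3.** By symmetry, suppose there are no never-takers. Both $\theta^*$ and $V$ are Lipschitz in $\|\cdot\|_K$, and separation preserves type shares. It is therefore enough to show that $\mathcal M(Bm)=\{m\}$ when types have disjoint supports.

Let $m'\in\mathcal M(Bm)$. At almost every $y$ with $m_{t,d}(y)>0$,
$$\sum_{t'}m'_{t',d}(y)\,b_{t',d}=m_{t,d}(y)\,b_{t,d}.$$
Only types with $b_{t',d}\le b_{t,d}$ can contribute. With a binary treatment a pattern determines its type, so each contributing $t'\ne t$ has strictly fewer ones in its pattern. Where $m_d(y)=0$, also $m'_d(y)=0$. Summing coordinates gives
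$$\sum_{t'}m'_{t',d}(y)\ge\sum_{t'}m_{t',d}(y),\quad\text{with equality only if }m'_d(y)=m_d(y).$$
For $d=1$ the right side integrates to one and the left side to at most one. So $m_1'=m_1$, and all type shares agree. The two integrals are then equal for $d=0$ as well, so $m_0'=m_0$. ∎

## B Appendix: estimation without smoothness

**Proof of Theorem 5.1.** *Lower bound.* Fix $n$ and $m$, and let $p=Bm$. Form $m^{(k)}$ by assigning pieces to types uniformly at random, independently across bins. Let $Q_k$ be the resulting mixture law of the data.

The average of $Bm^{(k)}$ is the histogram $\Pi_{k,0}p$. At any sample whose outcomes lie in distinct bins, the density of $Q_k$ therefore equals the sample density under $\Pi_{k,0}p$. Such samples have probability tending to one as $k\to\infty$, and $\Pi_{k,0}p\to p$ in $L_1$. So $Q_k$ converges in total variation to the sample law under $p$.

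We may restrict attention to estimators bounded by $\|c\|_\infty$. By Lemma 4.2, twice the maximal risk of such an estimator is at least
$$E_p|\hat\theta-\theta^L(p)|+E_{Q_k}|\hat\theta-\theta^*(m)|-o(1)\ \ge\ \theta^*(m)-\theta^L(p)-o(1).$$
Let $k\to\infty$, and take the supremum over $m$.

*Upper bound.* Let $p,p'\in\mathcal P$ and $N\ge1$. Partition $[0,1]$ into $N$ intervals of equal mass under the density $1+\sum_{z,d}(p_{z,d}+p'_{z,d})$. Let $\Pi$ denote averaging over these intervals. It preserves $\mathcal M$ and commutes with $B$. Moreover $\|\Pi p-\Pi p'\|_1\le N\|p-p'\|_K$, and $\|\Pi m-m\|_K\le C/N$ for all $m\in\mathcal M(p)\cup\mathcal M(p')$.

For $m'\in\mathcal M(p')$, Lemma 4.2 gives
$$\theta^L(p')\le\theta^*(m')\le\theta^*(\Pi m')+C/N\le\theta^L(\Pi p')+\Delta+C/N.$$
For every $m\in\mathcal M(p)$, we have $\theta^L(\Pi p)\le V(\Pi m)\le V(m)+C/N$. Combining these facts with the Lipschitz bound in Theorem 4.1 yields
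$$|\theta^L(p')-\theta^L(p)|\le\Delta+C_0/N+C_0N\|p-p'\|_K\tag{5}$$
for a constant $C_0$. Define
$$\hat\theta=\Delta/2+\inf_{p'\in\mathcal P}\{\theta^L(p')+C_0N\|p'-\hat P\|_K\}.$$
The infimum may be taken over a countable $L_1$-dense set, so it is measurable. Taking $p'=p$ bounds it above, and (5) bounds it below. The result is
$$|\hat\theta-\theta^L(p)|\le\Delta/2+C_0/N+C_0N\|\hat P-p\|_K.$$
Now use (2) with $N=\lceil n^{1/4}\rceil$. ∎

**Lemma B.1.** Suppose $\Delta=0$, all densities in $m\in\mathcal M$ are positive, and $\varphi\in\Phi_R$ maximizes $J(Bm,\cdot)$. Then $H_d(\cdot,\varphi_d(y))$ is linear on $\mathcal K_d$ for every $d$ and almost every $y$.

*Proof.* Sublinearity gives
$$\sum_tm_{t,d}(y)H_d(b_{t,d},\varphi_d(y))\ge H_d(B_dm_d(y),\varphi_d(y)).$$
Integrated and summed over $d$, the left side is at most $\theta^*(m)$ and the right side is $\theta^L(Bm)$. Since $\Delta=0$, equality holds almost everywhere.

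At such a $y$, let $w=\varphi_d(y)$, and let $\lambda=\lambda_\Gamma(w)$ for a chamber containing $B_dm_d(y)$. Each $H_d(b_{t,d},w)$ is at least $\lambda\cdot b_{t,d}$, and the weights $m_{t,d}(y)$ are positive. So all these inequalities are equalities. By sublinearity, $H_d(v,w)\le\lambda\cdot v$ on $\mathcal K_d$. Lemma 3.2(i) gives the reverse inequality. ∎

Fix one chamber $\Gamma_d$ for each $d$. For $\varphi\in\Phi_R$ define $f^\varphi$ by $f_d^\varphi(y)=\lambda_{\Gamma_d}(\varphi_d(y))$. By Lemma 3.2(i), there is $R_1$ such that $f^\varphi\in\mathcal F_{R_1}$ for all $\varphi\in\Phi_R$. Write $\theta_1(p)=\sup_{f\in\mathcal F_{R_1}}\langle f,p\rangle$, so that $\theta_1\le\theta^L$. Let $\mathcal M_+$ consist of the $m\in\mathcal M$ with strictly positive $C^\infty$ densities on $[0,1]$. It is $L_1$-dense in $\mathcal M$.

**Proof of Theorem 5.2.** Suppose $\Delta=0$. For $p\in B\mathcal M_+$ and a maximizer $\varphi$, Lemma B.1 gives $\theta^L(p)=\langle f^\varphi,p\rangle\le\theta_1(p)$. Both $\theta^L$ and $\theta_1$ are $L_1$-continuous, so (4) holds on $\mathcal P$. Conversely, (4) and (1) make $\theta^L$ Lipschitz in $\|\cdot\|_K$. Then $\theta^L(Bm^{(k)})\to\theta^L(Bm)$, so $\Delta=0$.

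The risk bound follows from (1) and (2). Bounded sets in $BV$ are Donsker, and $\mathcal F_{R_1}$ is compact in the $L_2(p)$ semimetric by Helly's theorem. At a continuous function on a compact set, the supremum functional is Hadamard directionally differentiable in continuous directions. Its derivative is the supremum over the set of maximizers (Fang and Santos, 2019, Lemma S.4.9). The delta method (their Theorem 2.1) gives the limit law.

If $\theta^L$ is not constant, it differs at two points of $B\mathcal M_+$. The segment joining them lies in $\mathcal P(s,\rho)$ for large $\rho$. Divide it into $\lceil\sqrt n\rceil$ equal parts. Across some part, $\theta^L$ changes by at least $n^{-1/2}/C$. The $\chi^2$ divergence between the endpoints of that part is $O(1/n)$ per observation. Le Cam's two-point bound completes the proof. ∎

## C Appendix: rates under smoothness

This appendix proves Theorem 5.3.

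### C.1 Upper bound

Let $h=1/M\asymp(n\log n)^{-1/(2s+1)}$. It suffices to construct, for each $d$ and $j$, an estimator $\hat G_{d,j}(y)$ with
$$\sup_{p\in\mathcal P(s,\rho)}E\|\hat G_{d,j}-g_{d,j}(p_d)\|_K\le Ch^s.\tag{6}$$
Indeed, by Theorem 4.1, Lemma 3.2(ii) and (1), the estimator
$$\sup_{\varphi\in\Phi_R}\sum_{d,j}\int H_d(v_{d,j},\varphi_d(y))\,\hat G_{d,j}(y)\,dy$$
then has risk at most $Ch^s$.

We may use independent Poisson sample sizes with mean $n'=n/2$ in each arm. If one of them exceeds $n$, report zero, which adds an exponentially small amount to the risk. Fix $d$ and $j$. The pairs $(Z_i,Y_i)$ with $D_i=d$ now form a Poisson process with intensity $n'p_{z,d}(y)$.

Let $\bar p=\Pi_{M,\lceil s\rceil}p_d$. By the Bramble–Hilbert lemma (Dupont and Scott, 1980), $\|\bar p-p_d\|_1\le Ch^s$. The kernel $Q(y,y')$ of this projection is bounded by $C/h$, and vanishes unless $y$ and $y'$ share a bin. Hence the numbers $\sigma_z^2(y)=\frac1{n'}\int Q(y,y')^2p_{z,d}(y')\,dy'$ satisfy $\sum_z\sigma_z^2(y)\le C_1/(nh)$. Set
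$$\Lambda^2=nh\log(1/h)/(2C_1),\quad\text{so that}\quad\Lambda^{-1}\asymp h^s.$$

Let $g$ be a compactly supported Lipschitz function on $\mathbb R^{\mathcal Z}$ that agrees with $g_{d,j}$ on $\mathcal K_d\cap[0,\rho]^{\mathcal Z}$. Take a real Schwartz function with integral one whose Fourier transform is supported in $[-1,1]^{\mathcal Z}$. Convolve $g$ with it at scale $1/\Lambda$. The result has the form $g_\Lambda(v)=\int\gamma(\xi)e^{i\xi\cdot v}d\xi$, with $\gamma$ bounded and supported in $[-\Lambda,\Lambda]^{\mathcal Z}$. Since $g$ is Lipschitz, and by Bernstein's inequality for band-limited functions,
$$\|g_\Lambda-g\|_\infty\le C/\Lambda,\qquad\|\partial^\alpha g_\Lambda\|_\infty\le C\Lambda^{|\alpha|-1}\quad(|\alpha|\ge1).$$

Define the real-valued statistic
$$\hat G(y)=\int\gamma(\xi)\prod_{l:\,D_l=d}\Big(1+\frac{i\,\xi_{Z_l}Q(y,Y_l)}{n'}\Big)d\xi.$$
For a Poisson process with finite intensity $\mu$ and a bounded function $a$, we have $E\prod_l(1+a(x_l))=\exp\int a\,d\mu$. Therefore $E\hat G(y)=g_\Lambda(\bar p(y))$, and the bias has $L_1$ norm at most $Ch^s$. The same identity gives
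$$E\hat G(y)^2=\iint\gamma(\xi)\gamma(\xi')\,e^{i(\xi+\xi')\cdot\bar p-\sum_z\sigma_z^2\xi_z\xi_z'}\,d\xi\,d\xi'=\sum_\alpha\frac{\sigma^{2\alpha}}{\alpha!}\big(\partial^\alpha g_\Lambda(\bar p)\big)^2.$$
The term $\alpha=0$ is the squared mean, so
$$\operatorname{Var}\hat G(y)\le C\Lambda^{-2}\exp\Big(\Lambda^2\sum_z\sigma_z^2\Big)\le C\Lambda^{-2}h^{-1/2}=:\tau^2.$$

The error $e=\hat G-E\hat G$ is independent across the bins $I_1,\dots,I_M$, and $E(\int_{I_l}|e|)^2\le h^2\tau^2$. Also
$$\|e\|_K\le2\max_{l'}\Big|\sum_{l\le l'}\int_{I_l}e\Big|+2\Big(\sum_l\Big(\int_{I_l}|e|\Big)^2\Big)^{1/2}.$$
Doob's inequality gives $E\|e\|_K\le6\tau\sqrt h\le Ch^{s+1/4}$. This proves (6).

### C.2 Lower bound

A *wall* $\omega$ is a common facet of two chambers $\Gamma,\Gamma'$ of some $\mathcal K_d$. Choose $v_\omega$ in its relative interior. Let $e_\omega\in\operatorname{span}\mathcal K_d$ be its unit normal pointing into $\Gamma$. By Lemma 3.2(i), $\lambda_\Gamma(w)-\lambda_{\Gamma'}(w)=2\kappa_\omega(w)e_\omega$ with $\kappa_\omega\ge0$. For all $w$ and all $u$ in a fixed neighborhood of zero,
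$$H_d(v_\omega+ue_\omega,w)=H_d(v_\omega,w)+u\,\ell_\omega(w)+|u|\,\kappa_\omega(w),\tag{7}$$
where $\ell_\omega$ and $\kappa_\omega$ are Lipschitz. Any two chambers of $\mathcal K_d$ are joined by a chain of distinct walls. Their gradients therefore differ in norm by at most $2\sum_\omega\kappa_\omega(w)$.

**Lemma C.1.** If $\Delta>0$, there are $m^*\in\mathcal M_+$, a maximizer $\varphi^*$ of $J(Bm^*,\cdot)$, a wall $\omega$ of some $\mathcal K_d$, and an interval $I$ such that
$$B_dm_d^*=v_\omega\text{ on }I,\qquad\int_I\kappa_\omega(\varphi_d^*(y))\,dy>0.$$

*Proof.* By Theorem 5.2 and continuity, there is $m^\circ\in\mathcal M_+$ with $\theta^L(Bm^\circ)-\theta_1(Bm^\circ)=2\eta>0$. Each $v_\omega$ lies in the relative interior of its cone, so $v_\omega=B_dx_\omega$ for a strictly positive vector $x_\omega$.

Divide $[0,1]$ into $N$ equal intervals. Inside the $i$th, choose a short interval $I_{i,\omega}$ for every wall. Choose smooth functions $\chi_{i,\omega}$ with values in $[0,1]$, equal to one on $I_{i,\omega}$, with disjoint supports. Set
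$$m^*_{t,d}=\alpha_{t,d}\Big(1-\sum_{i,\omega}\chi_{i,\omega}\Big)m^\circ_{t,d}+\sum_{i,\omega}\chi_{i,\omega}\,x_{\omega,t}.$$
The sums run over the walls of $\mathcal K_d$, and $\alpha_{t,d}$ is chosen so that $\int m^*_{t,d}=\int m^\circ_{t,d}$.

As the supports shrink, $\alpha_{t,d}\to1$ and $m^*\to m^\circ$ in $L_1$. Take them so small that $\alpha_{t,d}\in[1/2,2]$ and $\theta^L(p^*)-\theta_1(p^*)\ge\eta$, where $p^*=Bm^*$. Then $m^*\in\mathcal M_+$, and $\|p^*\|_\infty$ is bounded independently of $N$. For any maximizer $\varphi^*$,
$$\eta\le J(p^*,\varphi^*)-\langle f^{\varphi^*},p^*\rangle\le C\sum_d\sum_\omega\int_0^1\kappa_\omega(\varphi_d^*(y))\,dy.$$

Suppose that each $\kappa_\omega(\varphi_d^*)$ integrates to zero over every $I_{i,\omega}$. Then it vanishes somewhere in each of the $N$ intervals. Its integral over $[0,1]$ is at most its total variation divided by $N$. So $\eta\le C/N$ with $C$ independent of $N$, which is false for large $N$. ∎

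**Lemma C.2.** For each $k\ge1$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-2k,2k]$ with equal moments up to order $2k$ and second moments at most $C$, such that $a_i=\int|u|\,d\nu_i$ satisfy $a_1-a_0\ge1/C$. The constant does not depend on $k$.

*Proof.* Fix a smooth $\chi\ge0$ on $[0,1]$ that vanishes on $[0,1/2]$ and has $\chi(1)=1$. Let $\beta$ be its Bernstein polynomial of degree $2k$. Then $\beta\ge0$ on $[0,1]$, $\beta(1)=1$, $x^{k+1}$ divides $\beta(x)$, and $\|\beta^{(l)}\|_\infty\le\|\chi^{(l)}\|_\infty$ for every $l$. Write
$$W(\xi)=\beta\big((1-\cos\xi)/2\big)=\sum_{|j|\le2k}w_je^{ij\xi}.$$
The coefficients are real and symmetric. Since $W$ vanishes to order $2k+2$ at zero, $\sum_jw_jj^l=0$ for $0\le l\le2k$. The first four derivatives of $W$ are bounded uniformly in $k$, so $|w_j|\le C(1+|j|)^{-4}$.

Fejér's identity $|j|=\frac1{2\pi}\int_{-\pi}^\pi\frac{1-\cos j\xi}{1-\cos\xi}\,d\xi$ gives
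$$\sum_jw_j|j|=-\frac1{2\pi}\int_{-\pi}^\pi\frac{W(\xi)}{1-\cos\xi}\,d\xi\le-1/C,$$
because $W\ge0$, $W(\pi)=1$ and $W'$ is bounded. The positive and negative parts of $(w_j)$ have equal mass, which lies between $1/2$ and $C$. Normalize them to obtain $\nu_0$ and $\nu_1$, respectively. ∎

Take the objects of Lemma C.1, put $p^*=Bm^*$, and drop the subscript $\omega$. The rest of the proof has three steps.

*Step 1: two priors.* Let $k=\lceil\log n\rceil$. Divide $I$ into $M$ bins of length $h$, where $M$ is the least integer such that $knh^{2s+1}\le\varepsilon_0$. The constant $\varepsilon_0$ is chosen in step 3. Put $\delta=h^s\asymp(n\log n)^{-s/(2s+1)}$.

Fix $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$ and $\int|\psi|=1$. Let $\psi_j(y)=\psi((y-y_j)/h)$, where $y_j$ is the left endpoint of bin $j$. For $u\in[-2k,2k]^M$ set
$$q_u=\delta\sum_ju_j\psi_j,\qquad p_d^u=p_d^*+q_ue,$$
and leave the densities for other treatments unchanged. Write $e=B_dx$. Adding $q_ux$ to $m_d^*$ preserves all masses. For large $n$ it also preserves positivity, since $\|q_u\|_\infty\le Ck\delta\to0$. So $p^u\in\mathcal P$.

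Under prior $i\in\{0,1\}$, the $u_j$ are i.i.d. with law $\nu_i$. They have mean zero, so $E\|q_u\|_{H^s}^2\le C\delta^2Mh^{1-2s}\le C$. For large $\rho$, each prior therefore gives $\mathcal P(s,\rho)$ probability at least $0.99$.

*Step 2: the bounds differ.* By (7),
$$J(p^u,\varphi)=J(p^*,\varphi)+\int q_u\,\ell(\varphi_d)+\int|q_u|\,\kappa(\varphi_d).$$
We have $\|q_u\|_K\le Ck\delta h$. Under prior $i$, Doob's inequality gives
$$E\big\||q_u|-\delta a_i\mathbf 1_I\big\|_K\le C\delta(\sqrt h+kh).$$
Both bounds are $o(\delta)$. Define
$$F(x)=\sup_{\varphi\in\Phi_R}\Big\{J(p^*,\varphi)+x\int_I\kappa(\varphi_d)\Big\}.$$
By (1) and Theorem 4.1, $\theta^L(p^u)=F(\delta a_i)+o_P(\delta)$ under prior $i$. The function $F$ is convex, and $F(x)\ge F(0)+x\int_I\kappa(\varphi_d^*)$. Lemmas C.1 and C.2 then give $F(\delta a_1)-F(\delta a_0)\ge\delta/C$.

*Step 3: the samples do not.* For each observation with $D=d$ and $Y\in I$, condition on its bin. Condition on the other observations entirely. Because $\int\psi_j=0$, the law of this information does not depend on $u$. Given it, the bins are independent under either prior.

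Suppose bin $j$ holds $N_j$ observations. Their likelihood ratio relative to $u_j=0$ is $\prod_l(1+\delta u_jX_l)$, where $X_l=\psi_j(Y_l)e_{Z_l}/v_{Z_l}$. Under $u_j=0$, the $X_l$ are independent, centered and uniformly bounded, so products over distinct subsets are orthogonal. Expand the likelihood ratio in these products and use the matching moments. The squared $L_2$ distance between the two mixture likelihood ratios is at most
$$4\sum_{r>2k}\binom{N_j}{r}(Ck^2\delta^2)^r.$$

Since $N_j$ is a sum of independent indicators, $E\binom{N_j}r\le(EN_j)^r/r!\le(Cnh/k)^r$ for $r>2k$. The expectation of the display is thus at most $4\sum_{r>2k}(C_2knh\delta^2)^r$ for a constant $C_2$. Choose $\varepsilon_0$ so that $C_2\varepsilon_0\le\exp(-1)$. The sum is then at most $4\exp(-2k)$. By Jensen's inequality and summation over bins, the total variation distance between the two laws of the data is at most $M\exp(-k)\le M/n\to0$.

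Suppose some estimator had risk $o(\delta)$ on $\mathcal P(s,\rho)$ along a subsequence. By steps 1 and 2, comparing it with $(F(\delta a_0)+F(\delta a_1))/2$ would distinguish the priors with both error probabilities at most $0.01+o(1)$. This contradicts step 3. ∎

## D Appendix: the rank condition

**Proof of Theorem 5.4(i).** Under the rank condition, each $v\in\mathcal K_d$ has a unique expansion $v=\sum_bx_b(v)\,b$ in distinct columns. Then
$$H_d(v,w)=\sum_bx_b(v)\min\{w_t:b_{t,d}=b\}$$
is linear in $v$. So (3) equals $\theta^L(Bm)$, and $\Delta=0$.

Suppose the condition fails at $d$. Call a column *extreme* if it spans an extreme ray of $\mathcal K_d$. Some column $b^\circ$ is a linear combination of extreme columns different from itself. Indeed, if the distinct extreme columns are dependent, one of them will do. Otherwise there is a non-extreme column, and it will do.

Take $c_t(y)=y_d\mathbf 1\{b_{t,d}=b^\circ\}$, and suppose that $\Delta=0$. Choose $t^\circ$ with $b_{t^\circ,d}=b^\circ$, and $m\in\mathcal M_+$ with $\pi_{t^\circ}>1-1/|\mathcal Z|$. Put $p=Bm$. Every latent distribution generating $p$ gives positive mass to $t^\circ$, because
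$$P(T\ne t^\circ)\le\sum_zP(D\ne t^\circ(z)\mid Z=z)<1.$$

Write $c_t(y)=\sum_{d'}c_{t,d'}(y_{d'})$, where each term is $y_d$ or zero. Let $\varphi$ maximize $J(p,\cdot)$. Replace each $\varphi_{t,d'}$ by $c_{t,d'}+\sup(\varphi_{t,d'}-c_{t,d'})$. This preserves feasibility and does not decrease $\varphi$, so the result is still a maximizer, after increasing $R$ if necessary.

For an extreme column $b\ne b^\circ$, the value $H_d(b,\varphi_d(y))=\min\{\varphi_{t,d}(y):b_{t,d}=b\}$ is constant in $y$. By Lemma B.1, $H_d(b^\circ,\varphi_d(y))$ is then constant almost everywhere. The nonnegative function $\varphi_{t^\circ,d}(y)-H_d(b^\circ,\varphi_d(y))$ thus equals $y$ plus a constant, so it is positive almost everywhere.

For this cost $V$ is linear and weakly continuous. It attains its minimum over the weakly compact set $\mathcal M(p)$, say at $m'$. Since $m'$ gives positive mass to $t^\circ$,
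$$\theta^L(p)=V(m')\ge\langle\varphi,m'\rangle>\sum_{(t,d')}\int H_{d'}(b_{t,d'},\varphi_{d'})\,m'_{t,d'}\ge J(p,\varphi)=\theta^L(p).$$
This is a contradiction. ∎

**Proof of Theorem 5.4(ii).** Sufficiency follows from part (i). For necessity, suppose that $\Delta=0$ and, without loss of generality, that $\sum_{t\in\mathcal T_1}a_tb_{t,1}=0$ with $a\ne0$. At least two coefficients are nonzero, so $a_{t^\circ}\ne0$ for some nonconstant type $t^\circ$.

Give equal shares to the types in $\mathcal T_1$ and none to never-takers. Let $q$ be bounded, with $\int q=0$ and $\|q\|_\infty$ small. Given type $t$, let $Y_1$ have density $1+a_tq$. Let $Y_0$ have an arbitrary density $\nu$ for type $t^\circ$, and be uniform for the other types.

The observed densities do not depend on $q$. By Lemma 4.3 and $\Delta=0$, neither does $V(m)=\theta^L(Bm)$. Write $OT$ for the transport value with cost $c=c_{t^\circ}$. Since the terms of $V$ for other types do not involve $\nu$, the difference
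$$OT(1+a_{t^\circ}q,\nu)-OT(1,\nu)$$
does not depend on $\nu$.

Let $\nu$ be uniform on $(x,x+\varepsilon)$, and let $\varepsilon\downarrow0$. By Assumption 2 the right limit $c(y_1,x+)$ exists. By dominated convergence, the difference tends to $a_{t^\circ}\int c(y_1,x+)q(y_1)\,dy_1$. This integral is therefore the same for all $x\in[0,1)$.

As $q$ is arbitrary, $c(\cdot,x+)-c(\cdot,0+)$ is almost everywhere constant for each $x$. For each $y_1$, we have $c(y_1,x+)=c(y_1,x)$ except at countably many $x$. By Fubini's theorem $c$ is additive, a contradiction. ∎

**Proof of Corollary 5.5.** If the order is total, the patterns at each treatment are nested, so the rank condition holds. If $z$ and $z'$ are incomparable, let $t$ and $t'$ be the indicators of being weakly above $z$ and weakly above $z'$. Then $t+t'=(t\vee t')+(t\wedge t')$ is a nontrivial relation among the columns of $B_1$, with the last term omitted if it is zero. Apply Theorems 5.4(ii) and 5.1. ∎

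## E Appendix: inference

**Proof of Theorem 5.6.** In each arm, order $(D,Y)$ lexicographically and apply the probability integral transform. A set $\{d\}\times A$ with $A\in\mathcal A_k$ maps to a union of at most $k$ intervals. So $S_n(p)$ is stochastically dominated by $S_n^U$. The event $\{S_n(p)\le q_{n,\alpha}\}$ thus has probability at least $1-\alpha$, and (i) holds on it.

The class $\mathcal A_k$ has VC dimension $2k$, so its expected uniform deviation is at most $C\sqrt{k/n}$. By the bounded differences inequality,
$$P(S_n^U>C+x)\le|\mathcal Z|\sum_{k\ge1}e^{-2kx^2}.$$
Hence $\sup_nq_{n,\alpha}<\infty$.

Work on the event above, and let $p'\in\mathcal P$ satisfy $S_n(p')\le q_{n,\alpha}$. Then $|\int_A(p_{z,d}-p'_{z,d})|\le C_\alpha\sqrt{k/n}$ for $A\in\mathcal A_k$. Let $g$ have bounded variation and supremum norm $a$. By the coarea formula, $\{g>x\}$ is, up to a null set, a union of at most $k(x)$ intervals, with $\int_{-a}^ak(x)\,dx\le2\|g\|_{BV}$. Integrate over levels and apply the Cauchy–Schwarz inequality. For every $f\in\bigcup_{R'}\mathcal F_{R'}$, this gives
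$$\theta^L(p')\ge\langle f,p'\rangle\ge\langle f,p\rangle-C_\alpha\sqrt{\|f\|_\infty\|f\|_{BV}/n}.\tag{8}$$
The same lower bound holds for $\hat L$. Together with (4), this proves (iii).

For (ii), let $\varphi$ maximize $J(p,\cdot)$ and let $\tilde p=\Pi_{M,r}p$. Let $\Gamma_d(y)$ be the first chamber of $\mathcal K_d$, in a fixed order, that is nearest to $\tilde p_d(y)$. Squared distance to a polyhedral cone is quadratic on each of finitely many polyhedra. So $\Gamma_d(y)$ is determined by the signs of finitely many fixed polynomials evaluated at $\tilde p_d(y)$, and it changes at most $C_rM$ times on $[0,1]$.

Set $f_d(y)=\lambda_{\Gamma_d(y)}(\varphi_d(y))$. By Lemma 3.2(i), $f$ is feasible, with $\|f\|_\infty\le C$ and $\|f\|_{BV}\le C_rM$. Since $p_d(y)\in\mathcal K_d$, its distance to $\Gamma_d(y)$ is at most $2|p_d(y)-\tilde p_d(y)|$. The function $v\mapsto H_d(v,\varphi_d(y))-f_d(y)\cdot v$ is uniformly Lipschitz and vanishes on $\Gamma_d(y)$. Therefore
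$$\theta^L(p)-\langle f,p\rangle\le C\|p-\tilde p\|_1.$$
Combining this with (8) proves (ii). ∎
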